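# Sharp Limits on Improving Submodular Extensions for Marginal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In variational inference with submodular functions, the extension chosen for the energy determines both the upper bound on the log-partition function and the estimated marginals. The standard extension of the Potts model comes from a linear programming (LP) relaxation. We compare it, instance by instance, with every other extension on the same ground set. We show that (i) it is optimal whenever its own marginals give each variable a label of probability at least $1/2$, and no smaller constant suffices; (ii) it is not optimal in general, even with six labels, and neither is the standard extension of the hierarchical Potts model; (iii) if the fractional entries of an LP optimum are at most $1/k$, another extension can close at most $1/(k+1)$ of the integrality gap, and this is sharp for every integer $k\ge2$; and (iv) finding a nearly best extension is NP-hard. The improved extensions have a closed form, and can beat tree-reweighted message passing (TRW) by an arbitrarily large amount.

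## 1 Introduction

A submodular energy lies above a rich family of modular functions, each of which bounds the log-partition function from above. Djolonga and Krause (2014) optimised this bound to estimate marginals. Zhang et al. (2015) carried the method over to multi-label conditional random fields (CRFs). They encode labelings as sets and use a *submodular extension*, that is, a submodular function that agrees with the energy on those sets. Pansari et al. (2018, 2019) connected the usual extension $F_{\rm Potts}$ of the Potts model to the LP relaxation of Kleinberg and Tardos (2002). Appealing to the hardness results of Manokaran et al. (2008), they argued that $F_{\rm Potts}$ is worst-case optimal. They left open whether a given instance can have a better extension, and whether one could be found efficiently.

Hardness of approximation cannot answer the first question, since the best extension need not be efficiently computable. The closest structural results suggest that the LP should be unbeatable. Kolmogorov (2012, Theorem 11 of the arXiv version) proved that roof duality dominates every bisubmodular relaxation of a binary pairwise energy. Windheuser et al. (2012) constructed optimal submodular relaxations of pairwise energies in a generalisation of roof duality to ordered labels. Hirai and Iwamasa (2016) showed that functions of two variables have a unique maximal $k$-submodular relaxation, although this can fail for general functions of more variables. For the Potts model, Osokin and Vetrov (2015) showed that the standard quadratic extension attains exactly the local polytope bound. None of these results compares $F_{\rm Potts}$ with arbitrary extensions of a multi-label Potts energy.

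We answer both questions. First, we give a condition on the estimated marginals that certifies that no extension does better, and we show that its constant $1/2$ is best possible. Second, we construct extensions that beat $F_{\rm Potts}$, the local polytope and TRW (Wainwright et al., 2005). They close up to a third of the integrality gap, while no extension closes more than half. Third, we show that it is NP-hard to tell whether a large improvement exists. No result relies on the Unique Games Conjecture.

## 2 Preliminaries

We write $[\cdot]$ for the Iverson bracket, $\alpha_+=\max(\alpha,0)$ and $\alpha_-=\max(-\alpha,0)$.

**Submodular Functions** For $G:2^V\to\mathbb R$ and distinct $u,v\notin A$, let
$$\partial_uG(A)=G(A\cup\{u\})-G(A),\qquad \partial_{uv}G(A)=\partial_uG(A\cup\{v\})-\partial_uG(A).$$
The function $G$ is *submodular* if $\partial_{uv}G\le0$ always holds, and *supermodular* if $-G$ is submodular.

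**Lovász Extension** For any set function $G$ and any $\mathbf y\in[0,1]^V$, let
$$\hat G(\mathbf y)=\int_0^1G(\{u:y_u>t\})\,dt.$$

**Property 1** (Lovász, 1983). *If $y_{u_1}\ge y_{u_2}\ge\cdots$, then*
$$\hat G(\mathbf y)=G(\emptyset)+\sum_r y_{u_r}\,\partial_{u_r}G(\{u_1,\dots,u_{r-1}\}).$$
*The function $\hat G$ is continuous, and it is convex if $G$ is submodular.*

The Lovász extensions of $[K\subseteq A]$, $[A\cap K\ne\emptyset]$ and $[u\in A,v\notin A]$ are $\min_Ky$, $\max_Ky$ and $(y_u-y_v)_+$ respectively.

**Potts Energies** There are $N$ variables, $L$ labels and a set $\mathcal N$ of unordered edges with weights $w_{ab}>0$. The energy of a labeling $\mathbf x$ is
$$E(\mathbf x)=\sum_a\phi_a(x_a)+\sum_{(a,b)\in\mathcal N}w_{ab}[x_a\ne x_b].$$
The CRF is *dense* if all pairs of variables are edges. Let $\mathcal Z=\sum_{\mathbf x}e^{-E(\mathbf x)}$ and ${\rm OPT}=\min_{\mathbf x}E(\mathbf x)$.

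**Set Encoding** We use the 1-of-$L$ encoding, except in section 6. The ground set $V$ has an element $v_{ai}$ for each variable $a$ and label $i$, and $V_a$ is the set of elements of variable $a$. The *valid* sets are the sets $A_{\mathbf x}=\{v_{ax_a}\}_a$. We denote by $\Delta$ the set of $\mathbf y\ge0$ with $\sum_iy_{ai}=1$ for all $a$.

## 3 Review: Upper Bounds from Submodular Extensions

**Submodular Extensions** An *extension* of $E$ is a submodular $F$ with $F(A_{\mathbf x})=E(\mathbf x)$ for all $\mathbf x$. The standard one is
$$F_{\rm Potts}(A)=\sum_{v_{ai}\in A}\phi_a(i)+\sum_{(a,b)\in\mathcal N}\sum_i\frac{w_{ab}}2\,\big[|A\cap\{v_{ai},v_{bi}\}|=1\big].$$
Adding $F(\emptyset)(|A\cap V_1|-1)$ to an extension $F$ gives an extension that vanishes at $\emptyset$ and has the same Lovász extension on $\Delta$. We apply this normalisation tacitly when forming the bound below.

**Upper Bound and Marginals** Let $s(A)=\sum_{u\in A}s_u$ and $EP(F)=\{\mathbf s:s(A)\le F(A)\text{ for all }A\}$. Then
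$$\log\mathcal Z\le U(F):=\min_{\mathbf s\in EP(F)}\log\sum_{\mathbf x}e^{-s(A_{\mathbf x})}.$$
The estimated marginals are those of the distribution proportional to $e^{-s(A_{\mathbf x})}$ for an optimal $\mathbf s$. We work with the standard dual form of this problem.

**Property 2.** *Let $H(\mathbf y)=-\sum_{a,i}y_{ai}\log y_{ai}$. Then*
$$U(F)=\max_{\mathbf y\in\Delta}\;H(\mathbf y)-\hat F(\mathbf y),$$
*and the unique maximiser is the vector of estimated marginals.* (See Remark 1 in appendix)

We write $\mathbf y^P$ for this vector when $F=F_{\rm Potts}$. The zero-temperature counterpart of $U(F)$ is ${\rm LP}(F)=\min_\Delta\hat F$, and
$$-{\rm LP}(F)\le U(F)\le-{\rm LP}(F)+N\log L.\tag{1}$$
In particular, ${\rm LP}(F_{\rm Potts})$ is the value of the Kleinberg–Tardos relaxation.

**Optimality** We call $F_{\rm Potts}$ *optimal for $E$* if $U(F)\ge U(F_{\rm Potts})$ for every extension $F$ of $E$.

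Pansari et al. (2018) call a family of extensions worst-case optimal if no other family is tighter on all energies. This has two readings. If the rival must be strictly tighter on every energy, then $F_{\rm Potts}$ qualifies simply because it is exact when there are no edges. Suppose instead that the rival must be no worse everywhere, as in their displayed definition, and better somewhere. A family can be changed at a single energy, so worst-case optimality then means optimality for every $E$. We will see that this second statement is false.

## 4 Improving Extensions via Corrections

**Corrections** We have $\partial_{uv}F_{\rm Potts}=-w_{ab}$ when $\{u,v\}=\{v_{ai},v_{bi}\}$ for an edge $(a,b)$. All other second differences vanish. We therefore call $D:2^V\to\mathbb R$ a *correction* if

1. $D$ vanishes on all valid sets, and
2. $\partial_{uv}D\le0$ whenever $u$ and $v$ have different labels.

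Every extension is $F_{\rm Potts}$ plus a correction. Corrections do not depend on the energy, which turns optimality into a property of the single vector $\mathbf y^P$.

**Proposition 1.** *If $\hat D(\mathbf y^P)\le0$ for every correction $D$, then $F_{\rm Potts}$ is optimal for $E$. Conversely, if the CRF is dense and a correction satisfies $\hat D(\mathbf y^P)>0$, then $F_{\rm Potts}+\eta D$ is an extension with a strictly smaller bound for all small $\eta>0$. For any fixed weights, every strictly positive point of $\Delta$ equals $\mathbf y^P$ for some unary potentials.* (Proof in appendix)

**A Product Construction** We build corrections from two inequalities that hold for all labelings. Call a pair $(p,q)$ of set functions *admissible* if

1. $p$ and $q$ depend on disjoint parts of $V$;
2. both are supermodular, $p$ is non-decreasing and $q$ is non-increasing; and
3. both are at most $1$ everywhere and at most $0$ on valid sets.

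The product $pq$ need not vanish on valid sets. We replace it by zero wherever both factors are negative:
$$D_{p,q}=pq-p_-q_-=p_+q-p_-q_+.\tag{2}$$

**Proposition 2.** *If $(p,q)$ is admissible, then $D_{p,q}$ vanishes on valid sets, $D_{p,q}-p-q$ is submodular, and*
$$D_{p,q}\ge p+q-1,\qquad D_{p,q}\ge-p_--q_-.\tag{3}$$
*Consequently, $F_{\rm Potts}+\eta D_{p,q}$ is an extension whenever $\eta\ge0$ and $F_{\rm Potts}+\eta(p+q)$ is submodular. If $p$ and $q$ are sums of terms that each involve one label, then $D_{p,q}$ is a correction.* (Proof in appendix)

The function $p$ can be positive only on sets that give some variable several labels. The function $q$ can be positive only on sets that leave some variable unlabelled. So $D_{p,q}$ helps at $\mathbf y$ only if a level set of $\mathbf y$ has both defects at once. The next section shows that the same is true of every correction.

## 5 Potts Model

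**A Certificate of Optimality** Call $\mathbf y\in\Delta$ *separated* if there are a labeling $\mathbf x$ and a threshold $t$ such that
$$y_{ax_a}\ge t\ge y_{ai}\qquad\text{for all }a\text{ and all }i\ne x_a.$$
If every variable has an entry of at least $1/2$, then $\mathbf y$ is separated with $t=1/2$.

**Proposition 3.** *If $\mathbf y$ is separated, then $\hat D(\mathbf y)\le0$ for every correction $D$. Hence $\hat F(\mathbf y)\le\hat F_{\rm Potts}(\mathbf y)$ for every extension $F$ of every Potts energy. In particular, $F_{\rm Potts}$ is optimal for $E$ whenever $\max_iy^P_{ai}\ge1/2$ for all $a$.* (Proof in appendix)

This is a multi-label counterpart, for the Potts model, of the theorem of Kolmogorov (2012). Its hypothesis can be read off the output of the inference algorithm, and it always holds when $L=2$.

**A Counterexample with Six Labels** We use two groups of variables. The first consists of the 15 pairs $a\subset\{1,\dots,6\}$. The second consists of the 1751 vectors $b\in\{0,\dots,4\}^6$ whose entries sum to 12. For $1\le i\le6$ and $1\le r\le4$, let
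$$B_i=\{v_{ai}:i\in a\},\qquad C_{ir}=\{v_{bi}:1\le b_i\le r\}.$$
Let $O$ contain the elements of the second group that lie in no $C_{ir}$. Define
$$p(A)=\frac15\Big(\sum_i[B_i\subseteq A]-1\Big),\qquad q(A)=1-\frac1{13}\sum_{i,r}[A\cap C_{ir}\ne\emptyset]-|A\cap O|.\tag{4}$$
The first group is the usual integrality gap instance for vertex cover. The second is modelled on the gap instances for partite hypergraphs of Aharoni et al. (1996).

**Proposition 4.** *The pair (4) gives a correction with $\hat D_{p,q}(\mathbf y)=1/65$ at the point $y_{ai}=[i\in a]/2$, $y_{bi}=b_i/12$. Hence every dense CRF with $L\ge6$, $N\ge1766$ and arbitrary positive weights has a non-empty open set of unary potentials for which $F_{\rm Potts}$ is not optimal.* (Proof in appendix)

With more labels, the construction reaches the boundary of Proposition 3.

**Proposition 5.** *For every $\gamma<1/2$ there is a Potts energy with $\max_iy^P_{ai}>\gamma$ for all $a$, for which $F_{\rm Potts}$ is not optimal.* (Proof in appendix)

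**Size of the Improvement** Any point of $\Delta$ becomes separated when it is moved far enough towards a labeling. This limits the improvement on every instance.

**Proposition 6.** *Let $F$ be an extension of a Potts energy, and let $0<\theta\le1$. If some minimiser of $\hat F_{\rm Potts}$ on $\Delta$ has all its entries in $[0,\theta]\cup\{1\}$, then*
$${\rm LP}(F)-{\rm LP}(F_{\rm Potts})\le\frac\theta{1+\theta}\big({\rm OPT}-{\rm LP}(F_{\rm Potts})\big).\tag{5}$$
*Moreover, without any assumption,*
$$U(F)-\log\mathcal Z\ge\tfrac12\big(U(F_{\rm Potts})-\log\mathcal Z\big)-\tfrac12N\log L.$$
(Proof in appendix)

We may always take $\theta=1$. Thus no extension closes more than half of the integrality gap, and none has ${\rm LP}(F)={\rm OPT}$ unless $F_{\rm Potts}$ does. The constant in (5) is sharp at $\theta=1/2,1/3,\dots$

**Proposition 7.** *For every integer $k\ge2$ and every $\epsilon>0$ there are a Potts energy and an extension $F=F_{\rm Potts}+D_{p,q}$ with*
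$${\rm LP}(F_{\rm Potts})=0,\qquad{\rm OPT}=1,\qquad{\rm LP}(F)\ge\frac1{k+1}-\epsilon,$$
*such that the unique minimiser of $\hat F_{\rm Potts}$ on $\Delta$ has entries at most $1/k$. When the energy is scaled by $\beta>0$, both $U(\beta F_{\rm Potts})$ and every TRW bound are non-negative, whereas*
$$U(\beta F)\le N\log L-\beta\Big(\frac1{k+1}-\epsilon\Big).$$
(Proof in appendix)

## 6 Hierarchical Potts

Here the labels are the leaves of a rooted tree with positive edge lengths, and the pairwise potential is $w_{ab}$ times the tree distance.

**Set Encoding** Following Pansari et al. (2018), the ground set has an element $v_{ai}$ for every non-root node $i$. A label is encoded by the nodes on its path to the root. If $l_i$ is the length of the edge above $i$, their extension is
$$F_{\rm hier}(A)=\sum_{v_{ai}\in A,\ i\text{ a leaf}}\phi_a(i)+\sum_{(a,b)\in\mathcal N}\sum_iw_{ab}\,l_i\,\big[|A\cap\{v_{ai},v_{bi}\}|=1\big].$$

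**Improved Extension** The correction of Proposition 4 can be applied to the leaf elements alone.

**Proposition 8.** *Fix any tree with at least six leaves, and any dense CRF with $N\ge1766$ and positive weights. For a non-empty open set of unary potentials, some extension on the same ground set has a strictly smaller bound than $F_{\rm hier}$.* (Proof in appendix)

## 7 Hardness of Finding the Best Extension

In Proposition 2, the inequality $p\le0$ may express a lower bound on the energy that is true but hard to verify. Adding a component of constant size, which supplies $q$, lets an extension exploit that bound. This answers the algorithmic question of Pansari et al. (2018) in the worst case.

**Proposition 9.** *There is a fixed $L$ such that, for every constant $c>\log L$, it is NP-hard to distinguish the following two kinds of Potts energy with $L$ labels:*

*(a) no extension improves on $U(F_{\rm Potts})$ by more than $N\log L$;*

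*(b) some extension, which can be evaluated in polynomial time, improves on it by more than $cN$.*

*Furthermore, unless P = NP, no polynomial-time algorithm can always output a circuit that evaluates an extension whose bound is within $cN$ of the best.* (Proof in appendix)

## 8 Discussion

The standard Potts extension is optimal when it is at least half sure of every variable. Below that level of confidence, an extension that couples two groups of variables can remove a constant fraction of the error, even though the energy is pairwise. Finding the best extension is intractable in general.

Two gaps remain. We do not know whether $F_{\rm Potts}$ is always optimal for $L=3,4,5$. We also do not know whether (5) is sharp for $\theta>1/2$, so the largest fraction of the integrality gap that can be closed over all instances is only located in $[1/3,1/2]$. Our instances were designed for the proofs, and we have not tested whether corrections of the form (2) help on vision data.

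# Appendix

## A Proofs for Corrections

**Remark 1** We recall why Property 2 holds. The sum over labelings factorises, so
$$\log\sum_{\mathbf x}e^{-s(A_{\mathbf x})}=\max_{\mathbf y\in\Delta}H(\mathbf y)-\langle\mathbf s,\mathbf y\rangle,$$
and the maximiser is the marginal vector of the factorised distribution. Since $\Delta$ is compact, the minimax theorem lets us exchange this maximum with the minimum over $EP(F)$. By Edmonds (1970), $\max_{\mathbf s\in EP(F)}\langle\mathbf s,\mathbf y\rangle=\hat F(\mathbf y)$, which gives the formula. The maximiser is unique because $H$ is strictly concave. It forms a saddle point with any optimal $\mathbf s$, and so equals the estimated marginals.

**Proof of Proposition 1.** If $F$ is an extension, then $F-F_{\rm Potts}$ is a correction. Under the first hypothesis,
$$U(F)\ge H(\mathbf y^P)-\hat F(\mathbf y^P)\ge H(\mathbf y^P)-\hat F_{\rm Potts}(\mathbf y^P)=U(F_{\rm Potts}).$$

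Now let the CRF be dense, and let $\delta=\hat D(\mathbf y^P)>0$. Every same-label pair has $\partial_{uv}F_{\rm Potts}\le-\min w_{ab}<0$. Hence $F=F_{\rm Potts}+\eta D$ is an extension for small $\eta>0$.

The compact set $K=\{\mathbf y\in\Delta:\hat D(\mathbf y)\le\delta/2\}$ excludes $\mathbf y^P$. So for some $\rho>0$ we have $H-\hat F_{\rm Potts}\le U(F_{\rm Potts})-\rho$ on $K$. For small $\eta$, the function $H-\hat F$ is then at most $U(F_{\rm Potts})-\rho/2$ on $K$, and at most $U(F_{\rm Potts})-\eta\delta/2$ outside $K$. Thus $U(F)<U(F_{\rm Potts})$.

Finally, write $\hat F_{\rm Potts}(\mathbf y)=\langle\phi,\mathbf y\rangle+g(\mathbf y)$, where $g$ is convex and depends only on the weights. Given a strictly positive $\mathbf y\in\Delta$, take a subgradient $\mathbf r$ of $g$ at $\mathbf y$ and set $\phi=\nabla H(\mathbf y)-\mathbf r$. Then zero is a supergradient of $H-\hat F_{\rm Potts}$ at $\mathbf y$, so $\mathbf y=\mathbf y^P$. ∎

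**Proof of Proposition 2.** Let
$$\Psi(\alpha,\beta)=\alpha\beta-\alpha_-\beta_-=\alpha_+\beta+(-\alpha_-)\beta_+.$$
This function is symmetric and vanishes when $\alpha,\beta\le0$. So $D_{p,q}=\Psi(p,q)$ vanishes on valid sets.

Let $G=D_{p,q}-p-q$. Partition $V$ into $V'$ and $V''$ so that $p$ depends only on $V'$ and $q$ only on $V''$. We check $\partial_{uv}G(A)\le0$ in three cases.

*Case $u\in V'$, $v\in V''$.* The functions $p_+$ and $-p_-$ are non-decreasing, while $q$ and $q_+$ are non-increasing. Hence
$$\partial_{uv}G=\partial_u(p_+)\,\partial_vq+\partial_u(-p_-)\,\partial_v(q_+)\le0.$$

*Case $u,v\in V'$.* Let $\beta=q(A)\le1$ and $\psi(\alpha)=\Psi(\alpha,\beta)-\alpha$. The slope of $\psi$ is $\beta_+-1$ for $\alpha<0$ and $\beta-1$ for $\alpha>0$. So $\psi$ is concave and non-increasing. Let $\alpha_0,\alpha_1,\alpha_2,\alpha_3$ be the values of $p$ at $A$, $A\cup\{u\}$, $A\cup\{v\}$ and $A\cup\{u,v\}$. Then
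$$\psi(\alpha_3)\le\psi(\alpha_1+\alpha_2-\alpha_0)\le\psi(\alpha_1)+\psi(\alpha_2)-\psi(\alpha_0).$$
The first inequality uses the supermodularity of $p$. The second uses concavity and the fact that $\alpha_1-\alpha_0$ and $\alpha_2-\alpha_0$ have the same sign.

*Case $u,v\in V''$.* The same argument applies with $p$ and $q$ exchanged, since $q$ is also monotone and supermodular.

For the first inequality in (3), if $p,q<0$ then $D_{p,q}=0\ge p+q-1$. Otherwise $D_{p,q}=pq$, and we use $(1-p)(1-q)\ge0$. The second follows from $D_{p,q}=p_+q_+-p_+q_--p_-q_+$ and $p_+,q_+\le1$. The last two claims follow from $\partial_{uv}D_{p,q}\le\partial_{uv}(p+q)$. ∎

## B Proofs for Potts Model

**Proof of Proposition 3.** By the definition of a correction,
$$\partial_uD(T)\le\partial_uD(S)\tag{6}$$
whenever $S\subseteq T$, $u\notin T$ and no element of $T\setminus S$ has the label of $u$.

Let $\mathbf x$ be the labeling that separates $\mathbf y$. For $\tau\in[0,1]$, define $\mathbf y(\tau)\in\Delta$ by
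$$y_{ai}(\tau)=(y_{ai}-\tau)_+\quad(i\ne x_a),\qquad y_{ax_a}(\tau)=1-\sum_{i\ne x_a}y_{ai}(\tau).$$
Then $\mathbf y(0)=\mathbf y$ and $\hat D(\mathbf y(1))=D(A_{\mathbf x})=0$. It suffices to show that the continuous function $\hat D(\mathbf y(\tau))$ is non-decreasing.

*The derivative.* Apart from finitely many points, $[0,1]$ is a finite union of open intervals on which $\mathbf y(\tau)$ is affine, has constant support and has a fixed weak ordering of its coordinates. Fix one such interval. Let $P$ be the part of the support outside $A_{\mathbf x}$, and let $n_a=|P\cap V_a|$. Number the variables so that $y_{1x_1}(\tau)\ge\dots\ge y_{Nx_N}(\tau)$, and put $S_a=\{v_{bx_b}:b<a\}$.

Along the path, coordinates in $A_{\mathbf x}$ never decrease and the others never increase. So $\mathbf y(\tau)$ remains separated by $\mathbf x$, and in Property 1 we may list $A_{\mathbf x}$ first and $P$ next. The coordinate of $v_{ax_a}$ has slope $n_a$. Every coordinate in $P$ has slope $-1$, so their contributions telescope. Thus
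$$\frac d{d\tau}\hat D(\mathbf y(\tau))=\sum_an_a\,\partial_{v_{ax_a}}D(S_a)-\big(D(A_{\mathbf x}\cup P)-D(A_{\mathbf x})\big).\tag{7}$$

We expand the last bracket in a different order, adding the elements of $P$ to $A_{\mathbf x}$ by decreasing variable number. The bracket becomes $\sum_{u\in P}\partial_uD(T_u)$, where $T_u$ is the set present just before $u$ is added. So (7) is non-negative provided that
$$\partial_uD(T_u)\le\partial_{v_{ax_a}}D(S_a)\qquad\text{for all }a\text{ and all }u\in P\cap V_a.\tag{8}$$

*Proof of (8).* Write $u=v_{aj}$ and $i=x_a$, so that $i\ne j$. We choose a label $z_b$ for each $b\ne a$.

- If $b<a$, then $T_u\cap V_b=\{v_{bx_b}\}$. Take $z_b=x_b$.
- If $b>a$, then $y_{bx_b}(\tau)\le y_{ax_a}(\tau)<1$. Hence $n_b\ge1$ and $|T_u\cap V_b|\ge2$. Take $z_b=j$ if $v_{bj}\in T_u$. Otherwise take any $z_b\ne i$ with $v_{bz_b}\in T_u$.

Let $Y=\{v_{bz_b}:b\ne a\}$, so that $S_a\subseteq Y\subseteq T_u$. No element of $T_u\setminus Y$ has label $j$, and no element of $Y\setminus S_a$ has label $i$. Both $Y\cup\{v_{aj}\}$ and $Y\cup\{v_{ai}\}$ are valid. Applying (6) twice,
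$$\partial_{v_{aj}}D(T_u)\le\partial_{v_{aj}}D(Y)=-D(Y)=\partial_{v_{ai}}D(Y)\le\partial_{v_{ai}}D(S_a).$$

This proves (8), and hence $\hat D(\mathbf y)\le0$. The other claims follow by taking $D=F-F_{\rm Potts}$ and from Proposition 1. ∎

**Proof of Proposition 4.** The functions $[K\subseteq A]$ and $-[A\cap K\ne\emptyset]$ are supermodular. So the only part of admissibility that needs an argument is the sign on a valid set $A_{\mathbf x}$.

The variable $\{i,j\}$ cannot take both of its labels. Hence $A_{\mathbf x}$ contains at most one $B_i$, and $p(A_{\mathbf x})\le0$.

If $A_{\mathbf x}$ meets $O$, then $q(A_{\mathbf x})\le0$. Suppose it does not, and let $h_i$ be the number of $r$ with $A_{\mathbf x}\cap C_{ir}=\emptyset$. The sets are nested, so these values are $r=1,\dots,h_i$. If $\sum_ih_i\ge12$, some variable $b$ satisfies $b_i\le h_i$ for all $i$. Its label $i=x_b$ has $1\le b_i\le h_i$, so $v_{bi}\in A_{\mathbf x}\cap C_{ih_i}$, a contradiction. Thus $A_{\mathbf x}$ meets at least $24-11=13$ of the sets $C_{ir}$, and $q(A_{\mathbf x})\le0$. By Proposition 2, $D_{p,q}$ is a correction.

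Now consider the level sets $A_t=\{u:y_u>t\}$ of the stated point. For $t<1/2$ we have $p=1$, so $D_{p,q}=q$. For $t\ge1/2$ we have $p=-1/5$ and $q=1$, so $D_{p,q}=-1/5$. Moreover $q(A_t)=1$ for all $t\ge1/3$, and
$$\int_0^1(1-q(A_t))\,dt=\frac1{13}\cdot6\cdot\frac{1+2+3+4}{12}=\frac5{13}.$$
Therefore
$$\hat D_{p,q}(\mathbf y)=\Big(\frac12-\frac5{13}\Big)-\frac1{10}=\frac1{65}.$$

The example has $15+\binom{17}5-6\binom{12}5+15\binom75=1766$ variables. Further labels only enlarge $O$, and further variables are ignored by $p$ and $q$. By continuity, $\hat D_{p,q}$ is positive at some strictly positive point of $\Delta$. Proposition 1 then gives unary potentials with a strict improvement. Both bounds are continuous in $\phi$, so the improvement persists on an open set. ∎

**Remark 2** Propositions 5 and 7 use the following family. Fix integers $2\le k<m$, and use the labels $0,1,\dots,2m$. The first group of variables consists of the $k$-subsets $a$ of $\{1,\dots,2m\}$. The second consists of the $m$-subsets $b$. For $1\le i\le 2m$, let
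$$B_i=\{v_{ai}:i\in a\},\qquad C_i=\{v_{bi}:i\in b\}.$$
Let $C_0=\{v_{b0}\}_b$, and let $O$ contain the remaining elements of the second group. Put
$$p(A)=\frac{\sum_{i\ge1}[B_i\subseteq A]-1}{2m-1},\qquad q(A)=[A\cap C_0=\emptyset]-\frac{\sum_{i\ge1}[A\cap C_i\ne\emptyset]}{m+1}-|A\cap O|.\tag{9}$$

Any two non-zero labels lie in a common $k$-subset, so a valid set contains at most one $B_i$. If a valid set avoids $C_0\cup O$, then the labels used by the second group meet every $m$-subset, so at least $m+1$ labels are used. It follows that $(p,q)$ is admissible and that $D_{p,q}$ is a correction.

For $\lambda,\mu\in[0,1]$, define $\mathbf y^{\lambda,\mu}\in\Delta$ by
$$y_{a0}=1-\lambda,\quad y_{ai}=\frac\lambda k[i\in a],\qquad y_{b0}=1-\mu,\quad y_{bi}=\frac\mu m[i\in b].$$
At this point,
$$\hat p=\frac{2m\lambda/k-1}{2m-1}\ge\frac\lambda k-\frac1m,\qquad\hat q=\mu-\frac{2\mu}{m+1}\ge\mu-\frac2m.$$
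Also $p_-\le1/m$ everywhere. The function $q_-$ is at most the sum of the two subtracted terms in (9), whose Lovász extension here is at most $2/m$. The two inequalities (3) now give
$$\hat D_{p,q}(\mathbf y^{\lambda,\mu})\ge\Big(\frac\lambda k+\mu-1\Big)_+-\frac3m.\tag{10}$$

**Proof of Proposition 5.** Take $k=2$ and $m\ge8$ with $4/m<1/2-\gamma$. Let $\lambda=1$ and $\mu=1/2+4/m$. Every variable has an entry of at least $1/2-4/m>\gamma$ in $\mathbf y^{\lambda,\mu}$, and (10) gives $\hat D_{p,q}\ge1/m>0$. Both strict inequalities hold at nearby strictly positive points of $\Delta$. Apply Proposition 1 at such a point, on a dense CRF. ∎

**Proof of Proposition 6.** Let $\mathbf y^*$ be the given minimiser and $\mathbf x$ a labeling of minimum energy. Put
$$\mathbf y=\frac{\mathbf y^*+\theta\,\mathbf 1_{A_{\mathbf x}}}{1+\theta},\qquad t=\frac\theta{1+\theta}.$$
If variable $a$ has no entry equal to $1$ in $\mathbf y^*$, then $y_{ax_a}\ge t$ and its other entries are at most $t$. If $y^*_{aj}=1$, then $y_{aj}\ge1/(1+\theta)\ge t$ and its other entries are at most $t$. So $\mathbf y$ is separated. By Proposition 3 and convexity,
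$${\rm LP}(F)\le\hat F(\mathbf y)\le\hat F_{\rm Potts}(\mathbf y)\le\frac{{\rm LP}(F_{\rm Potts})+\theta\,{\rm OPT}}{1+\theta},$$
which is (5).

The midpoint of $\mathbf y^P$ and $\mathbf 1_{A_{\mathbf x}}$ is also separated. Evaluating Property 2 there and using the concavity of $H-\hat F_{\rm Potts}$ gives $U(F)\ge\frac12(U(F_{\rm Potts})-{\rm OPT})$. The second claim follows because $\log\mathcal Z\le N\log L-{\rm OPT}$. ∎

**Remark 3** We will need Potts energies with a prescribed LP optimum. Given a graph and a point $\mathbf y^\circ\in\Delta$, define the *pinning function*
$$\Pi(A)=|\{u\in A:y^\circ_u=0\}|+\sum_{(u,v)}\kappa_{uv}[u\in A,v\notin A].$$
The sum is over ordered pairs of same-label elements of adjacent variables. The coefficient $\kappa_{uv}$ is $1$, $1/2$ or $0$ according as $y^\circ_u$ is less than, equal to or greater than $y^\circ_v$.

Since $\kappa_{uv}+\kappa_{vu}=1$, each unordered pair contributes
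$$\tfrac12\big[|A\cap\{u,v\}|=1\big]+(\kappa_{uv}-\tfrac12)\big([u\in A]-[v\in A]\big).$$
So $\Pi$ is exactly $F_{\rm Potts}$ for unit weights and suitable unary potentials. Its Lovász extension
$$\hat\Pi(\mathbf y)=\sum_{u:\,y^\circ_u=0}y_u+\sum_{(u,v)}\kappa_{uv}(y_u-y_v)_+$$
is non-negative and vanishes at $\mathbf y^\circ$.

**Proof of Proposition 7.** Use the variables and the pair $(p,q)$ of Remark 2, with $m>\max(k,3/\epsilon)$. Let $\Pi$ be the pinning function of the complete graph at $\mathbf y^{1/2,1/2}$.

We claim that the zeros of $\hat\Pi$ in $\Delta$ are exactly the points $\mathbf y^{\lambda,\lambda}$. These points are zeros, since within each label they preserve the zero entries, ties and weak order of $\mathbf y^{1/2,1/2}$. Conversely, at any zero the entries for label $0$ have a common value $1-\lambda$, and $y_{ai}=\alpha_i[i\in a]$ for some numbers $\alpha_i$. Any $k$ of the $2m$ numbers $\alpha_i$ sum to $\lambda$, so all equal $\lambda/k$. The same argument applies to the second group.

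Fix a variable $a_0$ and a weight $W\ge2$, and take the Potts energy with
$$F_{\rm Potts}(A)=W\,\Pi(A)+[v_{a_00}\in A].$$
Then $\hat F_{\rm Potts}\ge0$ on $\Delta$, with equality only at $\mathbf y^{1,1}$, whose entries are at most $1/k$. The labeling that is $0$ everywhere has energy $1$. No other labeling is a zero of $\Pi$, so any other has energy at least $W/2\ge1$. Hence ${\rm LP}(F_{\rm Potts})=0$ and ${\rm OPT}=1$.

We have $\partial_{uv}(p+q)\le1\le W$ for same-label pairs, and $\partial_{uv}(p+q)=0$ for other pairs. So $F=F_{\rm Potts}+D_{p,q}$ is an extension by Proposition 2.

The function $\hat F-W\hat\Pi$ is continuous and independent of $W$. By compactness, as $W\to\infty$ the value ${\rm LP}(F)$ tends to the minimum of this function over the zeros of $\hat\Pi$. By (10), that minimum is at least
$$\min_{\lambda\in[0,1]}\max\Big(1-\lambda,\frac\lambda k\Big)-\frac3m=\frac1{k+1}-\frac3m>\frac1{k+1}-\epsilon.$$
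A sufficiently large $W$ gives the first claim.

The bounds on $U(\beta F_{\rm Potts})$ and $U(\beta F)$ follow from (1). A TRW bound is the maximum, over the local polytope, of a convex combination of tree entropies minus the expected energy (Wainwright et al., 2005). Take the node marginals $\mathbf y^{1,1}$ and a maximal coupling on each edge. An edge then disagrees with probability $\frac12\sum_i|y_{ai}-y_{bi}|$, so the expected energy is $\beta\hat F_{\rm Potts}(\mathbf y^{1,1})=0$. The entropies are non-negative, and hence so is the bound. ∎

## C Proof for Hierarchical Potts Model

**Proof of Proposition 8.** For $\mathbf y\in\Delta$, let $z_{ai}(\mathbf y)$ be the sum of $y_{aj}$ over the leaves $j$ in the subtree of $i$. The argument of Remark 1 gives
$$U(F)=\max_{\mathbf y\in\Delta}H(\mathbf y)-\hat F(\mathbf z(\mathbf y)).$$
The normalisation at $\emptyset$ now uses the leaf elements of one variable.

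Let $D(A)$ be the correction of Proposition 4 applied to the leaf elements of $A$. It vanishes on encodings of labelings. Its second differences can be positive only for pairs $\{v_{ai},v_{bi}\}$ with $i$ a leaf, where $F_{\rm hier}$ has second difference $-2w_{ab}l_i<0$. So $F_{\rm hier}+\eta D$ is an extension for small $\eta>0$.

Furthermore, $\hat D(\mathbf z(\mathbf y))=\hat D_{p,q}(\mathbf y)$, and $\hat F_{\rm hier}(\mathbf z(\mathbf y))$ is $\langle\phi,\mathbf y\rangle$ plus a convex function independent of $\phi$. As in the proof of Proposition 1, we can choose $\phi$ so that the maximiser for $F_{\rm hier}$ is a strictly positive point with $\hat D_{p,q}>0$. The compactness argument there gives $U(F_{\rm hier}+\eta D)<U(F_{\rm hier})$ for small $\eta$. This persists for nearby $\phi$ by continuity. ∎

## D Proof of Hardness

We use the following result of Feige (1998, section 2.1). Consider formulas with $M$ clauses, in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some constant $\epsilon_0\in(0,1)$, which we take to be rational, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon_0M$ clauses. We call the latter *far from satisfiable*.

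**Proof of Proposition 9.** We build a CRF with two components.

*First component.* We begin with a standard variant of the reduction to one-in-three satisfiability (Schaefer, 1978). The *symbols* are the literals, together with four new symbols $e_1,\dots,e_4$ for each clause. Each Boolean variable $s$ gives a *list* $\{s,\bar s\}$. Each clause $\ell_1\vee\ell_2\vee\ell_3$ gives three lists
$$\{\bar\ell_1,e_1,e_2\},\qquad\{e_2,\ell_2,e_3\},\qquad\{e_3,e_4,\bar\ell_3\}.$$
There are $N_1=3M+3M/5\le4M$ lists. Each symbol lies in at most 6 lists, and each list meets at most 15 others. We can therefore greedily colour the symbols with $L_1=300$ colours, so that distinct symbols in equal or intersecting lists have distinct colours.

The CRF variables are the lists, and intersecting lists are adjacent. Let $y^1_{ai}$ be $1/2$ if list $a$ contains a literal of colour $i$, $1/4$ if it contains a new symbol of colour $i$, and $0$ otherwise. These entries sum to one for each list. Let $\Pi_1$ be the pinning function at $\mathbf y^1$ on the ground set $V'=\{v_{ai}:i\le L_1\}$. The degree bound gives $\partial_u\Pi_1\le16$. We say that a list *picks* one of its symbols if its label is that symbol's colour.

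*If the formula is satisfiable, some labeling has $\Pi_1=0$.* Select the true literals of a satisfying assignment. In each clause with $\ell_2$ false, also select $e_2$ if $\ell_1$ is true, and $e_3$ otherwise. Then select $e_1$ or $e_4$ wherever its list still has no selected symbol. Every list now contains exactly one selected symbol, and we let it pick that symbol.

The first term of $\Pi_1$ is zero. Suppose that $a$ has label $i$ and that the pair $(v_{ai},v_{bi})$ has a positive coefficient. Then $y^1_{bi}\ge y^1_{ai}>0$. By the colouring, $b$ contains the symbol picked by $a$, so $b$ also has label $i$. Thus all pair terms are zero.

*If the formula is far from satisfiable, every labeling with labels at most $L_1$ has $\Pi_1\ge\sigma:=\epsilon_0M/20$.* Call a list *bad* if it picks no symbol or is involved in a non-zero pair term. Each non-zero term is at least $1/2$, so at most $4\Pi_1$ lists are bad. If a list that is not bad picks a symbol, then every list containing that symbol picks it.

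Make the literal picked by each list $\{s,\bar s\}$ true, choosing arbitrarily if that list is bad. Suppose that a clause is violated, but none of its three lists or its three variable lists is bad. The variable lists pick $\bar\ell_1,\bar\ell_2,\bar\ell_3$, so the first and third lists pick $\bar\ell_1$ and $\bar\ell_3$. The middle list can then pick none of $e_2,\ell_2,e_3$, a contradiction. Each list is relevant to at most five clauses, so $\epsilon_0M\le20\,\Pi_1$.

*Second component and energy.* Let $m=\lceil5120L_1/\epsilon_0\rceil$ and $L=2m$, and use the labels $1,\dots,L$. The variables of the second component are the $m$-subsets $b$ of the labels, joined in a complete graph. Let $\Pi_2$ be the pinning function at $y^2_{bi}=[i\in b]/m$. Let $q$ be as in (9), with $C_0=\emptyset$ since there is no label $0$.

In the first component, give each label above $L_1$ the unary potential 16. Let $R(A)$ be the sum of these unary terms and the unit-weight cut terms for those labels. With $W=64L_1M$, our Potts energy is given by
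$$F_{\rm Potts}=\Pi_1+R+W\,\Pi_2.$$
Its Lovász extension is non-negative and vanishes at $(\mathbf y^1,\mathbf y^2)$. Hence ${\rm LP}(F_{\rm Potts})=0$ for every formula.

*Satisfiable formulas.* Combine a labeling that has $\Pi_1=0$ with $\mathbf y^2$. This point is separated with threshold $1/m$, and $\hat F_{\rm Potts}$ vanishes there. By Proposition 3,
$${\rm LP}(F)\le0\quad\text{for every extension }F.\tag{11}$$

*Formulas far from satisfiable.* Define $p$ by
$$W\,p(A)=\sigma-\Pi_1(A)+16\big(|A\cap V'|-N_1\big).$$
This function is supermodular, and it is non-decreasing because $\partial_u\Pi_1\le16$. Also $Wp\le\sigma+16N_1(L_1-1)\le W$. For a valid set $A$, the set $A\cap V'$ is contained in the encoding of a labeling of the first component with labels at most $L_1$. On that encoding $Wp=\sigma-\Pi_1\le0$, so $p(A)\le0$ by monotonicity. Hence $(p,q)$ is admissible.

Next,
$$F_{\rm Potts}+W(p+q)=\sigma+16\big(|A\cap V'|-N_1\big)+R+W(\Pi_2+q).$$
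This is submodular, since $\partial_{uv}q\le1$ on same-label pairs of the second component and $\partial_{uv}q=0$ on all other pairs. By Proposition 2, $F=F_{\rm Potts}+WD_{p,q}$ is an extension, and it can be evaluated in polynomial time.

On $\Delta$, the Lovász extension of $16(|A\cap V'|-N_1)$ cancels that of the unary terms of $R$. The cut terms of $R$ are non-negative. So the first inequality of (3) gives
$$\hat F\ge\sigma+W(\hat\Pi_2+\hat q-1)\quad\text{on }\Delta.$$

For $\mathbf y\in\Delta$, let $d_i=\max_{C_i}y-\min_{C_i}y$. The two variables $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$ together have one element in each $C_i$, so $\sum_i\min_{C_i}y\le2$. Therefore
$$1-\hat q(\mathbf y)\le\frac{2+\sum_id_i}{m+1}+\sum_{u\in O}y_u,\qquad\hat\Pi_2(\mathbf y)\ge\frac12\sum_id_i+\sum_{u\in O}y_u.$$
It follows that
$${\rm LP}(F)\ge\sigma-\frac{2W}{m+1}\ge\frac{\epsilon_0M}{40}.\tag{12}$$

*Conclusion.* The number of variables is $N=N_1+\binom{2m}m=O(M)$. Scale the energy by a constant $\beta$ large enough that $\beta\epsilon_0M/40>(c+\log L)N$. The reduction takes polynomial time, and (1) gives $0\le U(\beta F_{\rm Potts})\le N\log L$.

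If the formula is satisfiable, then (11) and (1) show that every extension of the scaled energy has a non-negative bound. This is case (a). If it is far from satisfiable, then (12) and (1) give $U(\beta F)<-cN$. This is case (b).

Finally, suppose that an algorithm outputs a circuit for an extension $F'$ whose bound is within $cN$ of the best. For satisfiable formulas, ${\rm LP}(F')\le0$ by (11). For formulas far from satisfiable, $U(F')<0$, and so ${\rm LP}(F')>0$ by (1). Property 1 supplies values and subgradients of the convex function $\hat F'$, so the ellipsoid method computes ${\rm LP}(F')$ in polynomial time (Grötschel et al., 1988). This distinguishes the two kinds of formula, and implies P = NP. ∎
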